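# Metric Entropy and the Existence of Hypercubes for Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax lower bounds can be read from the metric entropy of a function class without constructing a hypercube in it. We ask whether the hypercube is nevertheless there. For a convex class with $L_2$ entropy of order $\epsilon^{-r}$, $r<2$, it is: the class contains a smooth, almost isometric copy of a Euclidean ball of radius $\epsilon$ and dimension of order $\epsilon^{-r}$. Hence Assouad's lemma attains the minimax rate, and the entropy lower bound holds with no assumption on Kullback-Leibler divergence. For every $r\ge 2$ these conclusions can fail. We also find the exact worst-case rate obtainable from the customary additive hypercubes.

*Key words and phrases.* minimax risk, metric entropy, Assouad's lemma, convex class, Gaussian width.

## 1 Introduction

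A convex function class of moderate metric entropy contains a nearly flat parametric family whose dimension is of the order of that entropy. We prove this and use it to decide when minimax rates can be obtained from hypercubes.

The traditional route to a nonparametric lower bound is to index a subfamily by the vertices of a hypercube, with neighboring vertices hard to distinguish, and to apply the lemma of Assouad (1983). Birgé (1986) argued that Fano's inequality can nearly always take its place; see also Yu (1997). Yang and Barron (1997) showed that with Fano's inequality no construction is needed, since the global entropy suffices. In their Section 8 they also observed that the global entropy forces the existence of the local packing sets that earlier authors had built by hand.

We ask whether the entropy also forces the existence of a hypercube. A hypercube is far more structured than a packing set. It is also more useful, since it requires only the comparison of close pairs, whereas Fano's inequality requires a bound on Kullback-Leibler (K-L) divergence.

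Write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ when this holds in both directions. Let $\mathcal C_r$ be the collection of convex classes of densities, with respect to a probability measure, that are uniformly bounded, have a member bounded away from zero, and have $L_2$ entropy $M(\epsilon)\asymp\epsilon^{-r}$. By Yang and Barron (1997, Theorem 4), every such class has minimax squared $L_2$ risk of order $n^{-2/(2+r)}$. Let $A_n(\mathcal F)$ be the best lower bound on this risk that Assouad's lemma can give. Let $A_n^+(\mathcal F)$ be the best it can give from *additive* hypercubes $f_0+\sum_i\tau_i\psi_i$, $\tau_i=\pm1$. Precise definitions are in Section 2. For density estimation our findings are as follows.

**Proposition 1:**

1. If $r<2$, then $A_n(\mathcal F)\asymp n^{-2/(2+r)}$ for every $\mathcal F\in\mathcal C_r$.
2. If $r\ge2$, there is $\mathcal F\in\mathcal C_r$ with $A_n(\mathcal F)\asymp n^{-1/2}(\log n)^{-1/r}$, which is of smaller order than the minimax risk.
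3. For every $r>0$ and $\mathcal F\in\mathcal C_r$, we have $A_n^+(\mathcal F)\gtrsim n^{-(2+r)/(2+2r)}$. For every $r>0$, some $\mathcal F\in\mathcal C_r$ has $A_n^+(\mathcal F)$ of exactly this order.

If $1/r$ is regarded as a degree of smoothness, the rate in part 3 is that of smoothness $1/r+1/2$. Thus additive hypercubes can lose half a derivative, and the hypercubes of part 1 must in general be curved.

Part 1 comes from a geometric result, Theorem 1, whose proof has two stages. First we study the point of a small piece of the class that is best correlated with a Gaussian vector. When $r<2$, a suitable conditional expectation of this point must have a linear part of high rank. Next, averaging suppresses the nonlinear part, so that a Gaussian vector in some affine subspace lies close to the class. We project onto the class, smooth the projection, and restrict it to a random subspace. The resulting map is nearly an isometry.

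The rates themselves are well understood for convex classes when K-L divergence is equivalent to squared distance. Neykov (2023) and Shrotriya and Neykov (2022) characterize them by local entropy, with lower bounds from Fano's inequality. A general existence theorem for hard hypercubes is due to Donoho, Liu and MacGibbon (1990), for orthosymmetric and quadratically convex sets. We know of none that follows from entropy and convexity alone. It is familiar that Assouad's lemma can miss a logarithm in sparse problems, and the example in part 2 magnifies this effect.

The closest geometric work is that of Milman and Pisier (1987). They showed, in the same range $r<2$, that the entropy exponent of a symmetric convex set is determined by the volumes of its finite-dimensional projections. Mendelson and Vershynin (2003) obtain cubes in coordinate projections from entropy. These results concern projections, whereas Assouad's lemma needs a subset with controlled distances. For Sobolev and Besov balls, Siegel (2024) maps spheres continuously into the class by clipping the coordinates of a generic subspace, and our second stage is a relative of that construction. See Pathak and Zhivotovskiy (2026) for recent work relating Gaussian width, metric projection and local entropy.

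Several tools are borrowed. The isolation of a linear part by averaging, and the passage to a random subspace, are standard in the local theory of Banach spaces (Pisier (1989)). Revealing a Gaussian vector gradually while withholding a few directions follows the stochastic localization of Eldan (2013), in the form used by Klartag (2018). The stability of Gaussian maximizers is a theme of Chatterjee (2014).

Section 2 contains the main results, and Section 3 applies them to models in which K-L divergence may be infinite. Sections 4 and 5 prove parts 2 and 3 of Proposition 1. Section 6 characterizes the convex sets that contain hypercubes. Some auxiliary lemmas are proved in the appendix.

## 2 Main results

Let $K$ be a convex, totally bounded subset of a real Hilbert space $H$, and let $B(a,\epsilon)$ denote a closed ball. The entropy $M(\epsilon)$ is the logarithm of the largest number of points of $K$ at mutual distances greater than $\epsilon$. Put

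$$\epsilon(\sigma)=\inf\{\epsilon>0:\sigma^2M(\epsilon)\le\epsilon^2\},\qquad \epsilon_n=\epsilon(n^{-1/2}).$$

Since $M$ is nonincreasing, $\lambda\epsilon(\sigma)\le\epsilon(\lambda\sigma)\le\epsilon(\sigma)$ for $0<\lambda\le1$.

We write $TV$ for total variation distance and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $TV\le d_H$ and that $d_H^2$ is subadditive over products. Constants $c,C$ may depend on the class and on $\eta$ below, but not on $\epsilon$, $\sigma$ or $n$.

**Definition 1:** Let $0<\eta<1$. An *$\eta$-ball* in $K$ of dimension $m$ and radius $\rho$ is a $C^\infty$ map $F:\{x\in\mathbb R^m:|x|\le\rho\}\to K$ such that, for all $x$ and $y$,

$$(1-\eta)|x-y|\le\|F(x)-F(y)\|\le|x-y|.$$

**Definition 2:** A *hypercube* in $K$ of dimension $m$ is a family $\theta_\tau\in K$, $\tau\in\{-1,1\}^m$, with weights $\delta_i\ge0$ such that

$$\|\theta_\tau-\theta_{\tau'}\|^2\ge\sum_{i:\tau_i\ne\tau_i'}\delta_i^2\quad\text{for all }\tau,\tau'.$$

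Let $\tau^i$ be $\tau$ with its $i$th sign changed. The numbers $\|\theta_\tau-\theta_{\tau^i}\|$ are the *edge lengths*.

Let $\{Q_\theta:\theta\in K\}$ be an experiment, and let $\mathrm{av}_\tau$ denote the uniform average. Assouad's lemma states that every estimator satisfies

$$\mathrm{av}_\tau E_{\theta_\tau}\|\hat\theta-\theta_\tau\|^2\ \ge\ \frac18\sum_{i=1}^m\delta_i^2\ \mathrm{av}_\tau\big[1-TV(Q_{\theta_\tau},Q_{\theta_{\tau^i}})\big].\tag{1}$$

(Moving $\hat\theta$ to the nearest vertex at most doubles the error, and each sign then gives a two-point test.) We call the right side the *value* of the hypercube. The quantity $A_n(\mathcal F)$ is the supremum of the values of all hypercubes in $\mathcal F\subset L_2$, for $n$ i.i.d. observations. Restricting to additive hypercubes gives $A_n^+(\mathcal F)$.

**Condition 1:** (richness) $\liminf_{\epsilon\to0}M(\alpha\epsilon)/M(\epsilon)>1$ for some $0<\alpha<1$.

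**Condition 2:** (subquadratic growth) For some $r<2$, we have $M(t\epsilon)\le Ct^{-r}M(\epsilon)$ for all $0<t\le1$ and all small $\epsilon$.

The first is the richness condition of Yang and Barron. Both hold if $M(\epsilon)\asymp\epsilon^{-r}\log^\beta(1/\epsilon)$ with $0<r<2$ and $\beta$ real.

### 2.1 Balls under a global entropy condition

**Theorem 1:** Let $K$ be convex and satisfy Conditions 1 and 2, and let $0<\eta<1$. There is $c>0$ such that, for all small $\epsilon$, $K$ contains an $\eta$-ball of radius $\epsilon$ and dimension at least $cM(\epsilon)$.

**Remarks:**

1. The order of the dimension is the largest possible. By comparison of volumes, a ball of dimension $m$ forces $M((1-\eta)\epsilon/2)\ge m\log2$.
2. The map cannot in general be affine, by Theorem 4 below.

Throughout, $G,G',G_1,G_2,\dots$ are independent standard normal vectors of the appropriate dimension. The Gaussian width of a finite set is $w(S)=E\max_{u\in S}\langle G,u\rangle$. For an infinite set it is the supremum over finite subsets. The local width of $K$ is

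$$w(\epsilon)=\sup_{a\in K}w(K\cap B(a,\epsilon)).$$

Singular values are written $s_1\ge s_2\ge\cdots$. We use three standard facts (see Boucheron, Lugosi and Massart (2013) and Gordon (1985)).

- **(G1)** A set $T$ with entropy $M_T$ satisfies the inequalities of Sudakov and Dudley: $c\,\epsilon\sqrt{M_T(\epsilon)}\le w(T)\le C\int_0^{\operatorname{diam}T}\sqrt{M_T(s)}\,ds$ for all $\epsilon$, with universal constants.
- **(G2)** If $g$ is 1-Lipschitz, then $\operatorname{Var}g(G)\le1$ and $P\{g(G)\ge Eg(G)+s\}\le e^{-s^2/2}$ for $s\ge0$.
- **(G3)** If $\Gamma$ is a $k\times m$ standard normal matrix, $m\le k$, and $D$ is a fixed $k\times k$ matrix, then $E\|D\Gamma\|_{op}\le\|D\|_{HS}+\sqrt m\|D\|_{op}$ and $Es_m(\Gamma)\ge\sqrt k-\sqrt m$.

Call a measurable map $h:\mathbb R^N\to H$ *$\epsilon$-admissible* if it takes values in the convex hull of a finite subset of $K$ and $E\|h(G)-Eh(G)\|^2\le\epsilon^2$. Its *linear part* is the operator $A_hx=E[\langle G,x\rangle h(G)]$. For $0\le t\le1$ put

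$$h^t(x)=Eh\big(tx+\sqrt{1-t^2}\,G\big).$$

**Lemma 1:** If $h$ is $\epsilon$-admissible, then $\|A_h\|_{HS}\le\epsilon$ and

$$h^t(x)=Eh(G)+tA_hx+R(x),$$

where $E\|R(G)\|^2\le t^4\epsilon^2$ and $R(G)$ is orthogonal to all affine functions of $G$.

**Proof:** Expand $h$ in Hermite polynomials. The component of degree one is $A_hx$, and passing to $h^t$ multiplies the component of degree $q$ by $t^q$. ∎

The next lemma is the first stage of the argument.

**Lemma 2:** Suppose that $W=w(\epsilon)/\epsilon$ satisfies $8\le W<\infty$, and that $w(t\epsilon)\le w(\epsilon)/8$ for some $0<t<1$. Let $k=\lceil W^2/32\rceil$. Then some $\epsilon$-admissible $h$ has

$$s_k(A_h)\ge\frac{t^2}{12}\,\frac{\epsilon}{\sqrt k}.$$

**Proof:** Rescale so that $\epsilon=1$. Choose $a\in K$ and a finite $S\subset K\cap B(a,1)$ with $w(S)>3W/4$. Translate so that $a=0$, and identify the span of $S$ with $\mathbb R^N$. Then $N\ge w(S)^2\ge k$.

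Suppose the conclusion is false. Any measurable $h:\mathbb R^N\to\operatorname{conv}S$ is 1-admissible, so $s_k(A_h)\le t^2/(2W)$. For every orthogonal matrix $O$,

$$\operatorname{tr}(O^TA_h)=E\langle OG,h(G)\rangle\le W,$$

so the singular values of $A_h$ sum to at most $W$. Therefore every such $h$ satisfies

$$\sum_{i\ge k}s_i(A_h)^2\le t^2/2.\tag{2}$$

We use this to build a random point of $K$ that has small variance and yet is well correlated with a normal vector.

Let $J=\lceil2/t^2\rceil$ and $X=(2J)^{-1/2}\sum_{j=1}^{2J}G_j$. Let $U$ maximize $\langle X,u\rangle$ over $u\in S$. For $j\le J$ put

$$t_j=(2J-j+1)^{-1/2}\le J^{-1/2},\qquad Y_j=t_j\sum_{i=j}^{2J}G_i.$$

We define increasing $\sigma$-fields $\mathcal G_j\subset\sigma(G_1,\dots,G_j)$, starting from the trivial one, and write $U_j=E[U\mid\mathcal G_j]$.

Suppose $\mathcal G_{j-1}$ is defined. The point $U$ depends on $G_j,\dots,G_{2J}$ only through $Y_j$, and these vectors are independent of $G_1,\dots,G_{j-1}$. Hence

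$$E[U\mid\mathcal G_{j-1},G_j,\dots,G_{2J}]=h_j(Y_j)$$

for a $\mathcal G_{j-1}$-measurable random map $h_j:\mathbb R^N\to\operatorname{conv}S$. Let $A_j$ be its linear part. Let $\Pi_j$ be the orthogonal projection whose kernel is spanned by the first $k-1$ right singular vectors of $A_j$, chosen measurably. Let $\mathcal G_j$ be generated by $\mathcal G_{j-1}$ and $\Pi_jG_j$.

Lemma 1, applied conditionally on $\mathcal G_{j-1}$, gives

$$E[U\mid\mathcal G_{j-1},G_j]=h_j^{t_j}(G_j)=U_{j-1}+t_jA_jG_j+R_j,\qquad E\|R_j\|^2\le J^{-2}.$$

Conditioning on $\mathcal G_j$ yields $U_j-U_{j-1}=t_jA_j\Pi_jG_j+E[R_j\mid\mathcal G_j]$. The two terms are orthogonal, and $\|A_j\Pi_j\|_{HS}^2\le t^2/2$ by (2). Summing over the martingale increments, we find that $D=U_J-U_0$ satisfies

$$E\|D\|^2\le t^2/2+1/J\le t^2.\tag{3}$$

Now let $Z=J^{-1/2}\sum_{j\le J}G_j$, a standard normal vector. Since $E[Z\mid X]=X/\sqrt2$, we have $E\langle Z,U\rangle=w(S)/\sqrt2$. The withheld part

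$$Z'=J^{-1/2}\sum_{j\le J}(I-\Pi_j)G_j$$

is a sum of martingale differences for the filtration $\sigma(G_1,\dots,G_j)$, so $E|Z'|^2=k-1$. Also $Z-Z'$ is $\mathcal G_J$-measurable and $E\|U-U_J\|^2\le1$. Thus $E\langle Z,U-U_J\rangle=E\langle Z',U-U_J\rangle\le\sqrt{k-1}$, and

$$E\langle Z,D\rangle\ge w(S)/\sqrt2-\sqrt{k-1}.\tag{4}$$

On the other hand, let

$$\zeta(z)=\sup\{\langle z,u-U_0\rangle:u\in\operatorname{conv}S\cap B(U_0,t)\}.$$

This function is nonnegative and $t$-Lipschitz, with $E\zeta(Z)\le w(t)$. By convexity, $\langle Z,D\rangle\le\max(1,\|D\|/t)\,\zeta(Z)$. The Cauchy-Schwarz inequality, (3) and (G2) give $E\langle Z,D\rangle\le\sqrt2\,(w(t)+1)$. Comparing with (4),

$$w(S)\le\sqrt{2(k-1)}+2w(t)+2\le 3W/4,$$

contrary to the choice of $S$. ∎

The second stage turns a linear part of high rank into a ball.

**Lemma 3:** For each $0<\eta<1$ there is $k_0(\eta)$ with the following property. If $k\ge k_0(\eta)$, $b>0$, and an $\epsilon$-admissible $h$ has $s_k(A_h)\ge b\epsilon/\sqrt k$, then $K$ contains an $\eta$-ball of dimension $\lfloor\eta k/64\rfloor$ and radius $2^{-14}\eta^2b^2\epsilon$.

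**Proof:** Rescale and translate so that $\epsilon=1$ and $Eh(G)=0$. Let $L\subset K$ be a polytope containing the values of $h$. Lemma 1 shows that $b\le1$. Put

$$\kappa=\eta/64,\qquad t=\kappa b/\sqrt2,\qquad \lambda=tb/\sqrt{2k}.$$

*A normal vector close to $L$.* Since $h^t$ takes values in $L$, Lemma 1 gives $E\operatorname{dist}^2(tA_hG,L)\le t^4$. Let $H_0$ be the span of the first $k$ left singular vectors of $A_h$, and let $\Pi$ be the orthogonal projection on $H_0$. The covariance of $tA_hG$ dominates $2\lambda^2\Pi$. So this vector has the law of the sum of two independent centered normal vectors, one of which has covariance $2\lambda^2\Pi$. Squared distance to a convex set is a convex function, so Jensen's inequality lets us discard the other summand.

From now on let $G,G'$ be standard normal in $H_0$, and put $d(y)=\operatorname{dist}(y,L/\lambda)$. We have shown that

$$Ed^2(G+G')\le t^4/\lambda^2=\kappa^2k.\tag{5}$$

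*The smoothed projection.* Let $\nu(y)$ be the point of $L/\lambda$ nearest to $y$. Both $\nu$ and $y\mapsto y-\nu(y)$ are 1-Lipschitz. On $H_0$, the convex function $d^2/2$ has gradient $\psi(y)=y-\Pi\nu(y)$, which is 1-Lipschitz and satisfies $|\psi(y)|\le d(y)$.

Let $T(y)$ be the derivative of $y\mapsto E\psi(y+G')$. It is symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives

$$\operatorname{tr}T(y)=E\langle G',\psi(y+G')\rangle\le\sqrt k\,g(y),\qquad g(y)=\big(Ed^2(y+G')\big)^{1/2}.$$

The function $g$ is 1-Lipschitz, and $Eg(G)\le\kappa\sqrt k$ by (5). Hence (G2) gives

$$P\{\operatorname{tr}T(G)>2\kappa k\}\le e^{-\kappa^2k/2}.\tag{6}$$

*A random subspace.* Let $m=\lfloor\kappa k\rfloor$, and let $V\subset H_0$ be the range of a $k\times m$ standard normal matrix $\Gamma$. Fix $y$ with $\operatorname{tr}T(y)\le2\kappa k$. By (G2) and (G3), with probability at least $1-2e^{-\kappa k/2}$,

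$$\|T(y)^{1/2}\Gamma\|_{op}\le(2+\sqrt2)\sqrt{\kappa k}\quad\text{and}\quad s_m(\Gamma)\ge(1-2\sqrt\kappa)\sqrt k\ge\tfrac34\sqrt k.$$

In that event $\langle T(y)v,v\rangle\le21\kappa\le\eta/2$ for all unit vectors $v\in V$. By (6) and Fubini's theorem, we can fix an $m$-dimensional $V$ for which the set

$$\mathcal B=\{y\in H_0:\langle T(y)v,v\rangle>\eta/2\text{ for some unit }v\in V\}$$

satisfies $P\{G\in\mathcal B\}\le3e^{-\kappa^2k/2}$.

The likelihood ratio of $x+G$ to $G$ has second moment $e^{|x|^2}$. So for *every* $x\in H_0$ with $|x|\le\kappa\sqrt k/2$,

$$P\{x+G\in\mathcal B\}\le e^{|x|^2/2}P\{G\in\mathcal B\}^{1/2}\le\sqrt3\,e^{-\kappa^2k/8}\le\eta/2,$$

provided $k_0(\eta)$ is large enough.

*The ball.* For $x\in V$ with $|x|\le\kappa\sqrt k/2$, define $F(x)=E\nu(x+G+G')$. This map is $C^\infty$ and 1-Lipschitz, and it takes values in $L/\lambda$. Since $\Pi F(x)=x-E\psi(x+G+G')$, every unit $v\in V$ satisfies

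$$\langle F'(x)v,v\rangle=1-E\langle T(x+G)v,v\rangle\ge1-\eta/2-P\{x+G\in\mathcal B\}\ge1-\eta.$$

Integrating along a segment gives $\langle F(x)-F(y),x-y\rangle\ge(1-\eta)|x-y|^2$. Hence $x\mapsto\lambda F(x/\lambda)$ is an $\eta$-ball in $L$. Its radius is $\lambda\kappa\sqrt k/2=\kappa^2b^2/4=2^{-14}\eta^2b^2$. ∎

**Proof of Theorem 1:** We first show that, for small $\epsilon$,

$$w(\epsilon)\asymp\epsilon\sqrt{M(\epsilon)}.\tag{7}$$

The upper bound follows from Dudley's inequality and Condition 2. For the lower bound we argue as in Yang and Barron (1997, Lemma 7). A largest $\epsilon$-packing set is an $\epsilon$-net. So some ball $B(a,\epsilon)$ with $a\in K$ contains at least $\exp\{M(\alpha\epsilon)-M(\epsilon)\}$ points of a largest $\alpha\epsilon$-packing set. Sudakov's inequality and Condition 1 then give the lower bound.

By (7) and Condition 2, $w(t\epsilon)\le Ct^{1-r/2}w(\epsilon)$. This is at most $w(\epsilon)/8$ for a small fixed $t$. Condition 1 implies $M(\epsilon)\to\infty$. So for small $\epsilon$, Lemmas 2 and 3 give an $\eta$-ball of radius $c_1\epsilon$ and dimension at least $c_2M(\epsilon)$. Replace $\epsilon$ by $\epsilon/c_1$ and use Condition 2 once more. ∎

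### 2.2 Minimax lower bound from close pairs

Consider any experiment satisfying

$$TV(Q_\theta,Q_{\theta'})\le1/2\quad\text{whenever }\theta,\theta'\in K\text{ and }\|\theta-\theta'\|\le\sigma.\tag{8}$$

No independence is assumed, and distant members may be mutually singular.

**Theorem 2:** Let $K$ be convex and satisfy Conditions 1 and 2. For all small $\sigma$, $K$ contains a hypercube whose value is at least $c\,\epsilon(\sigma)^2$ in every experiment satisfying (8). In particular, in every such experiment,

$$\inf_{\hat\theta}\sup_{\theta\in K}E_\theta\|\hat\theta-\theta\|^2\ge c\,\epsilon(\sigma)^2.$$

**Proof:** Let $\epsilon=\epsilon(\sigma)/2$, so that $\sigma^2M(\epsilon)>\epsilon^2$. Theorem 1 provides a $\frac12$-ball $F$ of radius $\epsilon$ and dimension $m\ge cM(\epsilon)$. Put $s=\min(\epsilon/\sqrt m,\sigma/2)$ and $\theta_\tau=F(s\tau)$. This is a hypercube with weights $\delta_i=s$ and edge lengths at most $\sigma$. Its value is at least

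$$ms^2/16=\min(\epsilon^2,m\sigma^2/4)/16\gtrsim\epsilon^2.\qquad∎$$

**Corollary 1:** Let $\mathcal F$ be a convex class of densities with respect to a probability measure. Suppose it satisfies Conditions 1 and 2 in $L_2$ and has a member $f^*\ge c_0>0$. Then $A_n(\mathcal F)\gtrsim\epsilon_n^2$. If $\mathcal F$ is also uniformly bounded, $A_n(\mathcal F)$ has the order of the minimax risk.

**Proof:** The convex subclass $\mathcal F_0=(f^*+\mathcal F)/2$ has entropy $M(2\epsilon)$. On it, $d_H^2(f,g)\le\|f-g\|_2^2/(2c_0)$, so (8) holds with $\sigma=\sqrt{c_0/(2n)}$. Apply Theorem 2 to $\mathcal F_0$. In the bounded case the minimax risk is of order $\epsilon_n^2$ by Yang and Barron (1997, Theorem 4), and it dominates $A_n(\mathcal F)$ by (1). ∎

This proves part 1 of Proposition 1.

## 3 Application in models with infinite K-L divergence

When K-L divergence is not controlled by Hellinger distance, the entropy lower bound of Yang and Barron (1997, Theorem 5) assumes bounded densities and loses a logarithmic factor. For convex parameter sets with subquadratic entropy, Theorem 2 removes both limitations.

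**Corollary 2:** Let $K$ be convex and satisfy Conditions 1 and 2. Suppose we have $n$ i.i.d. observations from $p_\theta$, $\theta\in K$, where $d_H(p_\theta,p_{\theta'})\le C\|\theta-\theta'\|$. Then the minimax risk for the loss $\|\hat\theta-\theta\|^2$ is at least of order $\epsilon_n^2$. If also $d_H(p_\theta,p_{\theta'})\ge c\|\theta-\theta'\|$, then this risk and the minimax squared Hellinger risk are both of exact order $\epsilon_n^2$.

**Proof:** Condition (8) holds with $\sigma=1/(2C\sqrt n)$, which gives the first claim. When the distances are equivalent, so are the two risks, because a density estimator can be replaced by a nearly closest member of the family. The upper bound is the theorem of Le Cam (1973) and Birgé (1983, 1986): a family with Hellinger entropy $M_H$ has an estimator, with values in the family, whose squared Hellinger risk is at most a universal multiple of $\inf_\epsilon\{\epsilon^2+(1+M_H(\epsilon))/n\}$. ∎

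**Example 1:** (regression) Let $Y=u(X)+\xi$ with $u\in K\subset L_2(P_X)$. Suppose the error $\xi$ is independent of $X$ and has a known density $p$ with finite Fisher information. That is, $\sqrt p$ is absolutely continuous and $I=4\int((\sqrt p)')^2<\infty$. Errors of bounded support, for which K-L divergences are infinite, are allowed.

We have $d_H(p,p(\cdot-s))\le\sqrt I\,|s|/2$, so the lower bound of Corollary 2 applies. The ratio $d_H(p,p(\cdot-s))/|s|$ is continuous and positive, and tends to $\sqrt I/2$ at zero. So the rate is exactly $\epsilon_n^2$ when $K$ is uniformly bounded.

For instance, the symmetric convex hull of step sigmoids on the unit ball of $\mathbb R^d$, $d\ge2$, has $r=2d/(d+1)$ for Lebesgue measure (Siegel and Xu (2024)). With uniform design, its rate is $n^{-(d+1)/(2d+1)}$ for every such error law.

**Example 2:** (densities that vanish or are unbounded) Let $\mu$ be a probability measure, and let $K\subset L_2(\mu)$ consist of nonnegative functions of integral one. Put $p_g=g^2/\|g\|_2^2$. On $K$ we have $1\le\|g\|_2\le C$. Hence the map $g\mapsto g/\|g\|_2$ and its inverse $s\mapsto s/\int s\,d\mu$ are both Lipschitz. If $K$ is convex and satisfies Conditions 1 and 2, the minimax squared Hellinger risk is of order $\epsilon_n^2$.

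## 4 Large classes and minimax rates

We now show that the restriction $r<2$ is sharp. To bound the values of all hypercubes at once, we apply (1) to an auxiliary experiment in which close pairs remain hard to distinguish but estimation is easy. For a hypercube, put

$$\Lambda(\Delta)=\sum_i\delta_i^2\ \mathrm{av}_\tau1\{\|\theta_\tau-\theta_{\tau^i}\|\le\Delta\}.$$

If an experiment satisfies (8) with $\sigma=\Delta$, then by (1), $\Lambda(\Delta)$ is at most 16 times the average risk of any estimator.

**Lemma 4:** Suppose a hypercube of densities bounded by 2 satisfies $\Lambda(\Delta)\le a\Delta^2+b\Delta$ for all $\Delta>0$. Then its value for $n$ observations is at most $2a/n+b/\sqrt n$.

**Proof:** For such densities $d_H^2(f,g)\ge\|f-g\|_2^2/8$. Therefore

$$1-TV(P_f^n,P_g^n)\le(1-d_H^2(f,g)/2)^n\le e^{-n\|f-g\|_2^2/16}.$$

Writing $e^{-x}=\int_x^\infty e^{-s}ds$, we see that the value is at most $\frac18\int_0^\infty\Lambda(4\sqrt{s/n})\,e^{-s}ds$. Inserting the bound on $\Lambda$ gives the result. ∎

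On $[0,1]$ let $\phi_j(x)=\sqrt2\cos(\pi jx)$, and put $\ell_j=(\log ej)^{1/r}$. Define

$$\mathcal W_r=\Big\{1+\sum_{j\ge1}\theta_j\phi_j:\ \sum_j\ell_j|\theta_j|\le\tfrac12\Big\}.$$

This is a convex class of densities with values in $[1/4,7/4]$. For $r\ge2$ it belongs to $\mathcal C_r$, by Lemma 5 in the appendix.

**Theorem 3:** For $r\ge2$, we have $A_n(\mathcal W_r)\asymp n^{-1/2}(\log n)^{-1/r}$.

**Proof:** Fix $\Delta>0$ and observe $Y_j=\theta_j+\pi\Delta Z_j$ for $j\ge1$, where the $Z_j$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Hence

$$d_H^2(Q_\theta,Q_{\theta'})\le\|\theta-\theta'\|^2/(4\Delta^2),$$

and (8) holds with $\sigma=\Delta$.

The noise is bounded by $\pi\Delta$. So the estimator $\hat\theta_j=\operatorname{sign}(Y_j)(|Y_j|-\pi\Delta)_+$ always satisfies $|\hat\theta_j-\theta_j|\le\min(|\theta_j|,2\pi\Delta)$. For every $N$ it follows that

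$$\|\hat\theta-\theta\|^2\le4\pi^2N\Delta^2+2\pi\Delta\sum_{j>N}|\theta_j|\le4\pi^2N\Delta^2+\pi\Delta/\ell_N.\tag{9}$$

Thus every hypercube in $\mathcal W_r$ has $\Lambda(\Delta)\le C(N\Delta^2+\Delta/\ell_N)$ for all $\Delta$. Lemma 4 with $N=\lceil n^{1/4}\rceil$ gives the upper bound.

For the lower bound, let $N$ be the least integer with $N\ell_N\ge2\sqrt n$. Take $\theta_j=\tau_j/(2N\ell_N)$ for $j\le N$, and $\theta_j=0$ otherwise. The weights and edge lengths equal $1/(N\ell_N)$, and $d_H(f,g)\le\|f-g\|_2$ on $\mathcal W_r$. So the value is at least $1/(16N\ell_N^2)$, which has the stated order. ∎

**Remarks:**

1. By (9), the auxiliary experiment with $\Delta=\sigma$ has risk $O(\sigma\log^{-1/r}(1/\sigma))$. This is of smaller order than $\epsilon(\sigma)^2\asymp\sigma^{4/(2+r)}$. So the conclusion of Theorem 2, and with it that of Theorem 1, fails for $\mathcal W_r$ for every $r\ge2$.
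2. A variant of Assouad's lemma compares the mixtures over two opposite faces of the cube. It uses more than pairwise information, and Theorem 3 makes no claim about it.

## 5 Additive hypercubes and minimax rates

For $j\ge1$, the Haar functions supported on dyadic intervals of length $2^{-j}$ span a space of dimension $2^j$. When they are scaled to take the values $\pm1$ on their supports, the $L_q$ norm on this space is the normalized $\ell_q$ norm of the coefficients. By the theorem of Kashin (1977), the space has a subspace $E_j$ of dimension $2^{j-1}$ on which $\|g\|_2\le C\|g\|_1$, with $C$ universal. Choose $\lambda$ so that $\lambda\sum_j2^{-j/r}=1/2$, and define

$$\mathcal K_r=\Big\{1+\sum_{j\ge1}g_j:\ g_j\in E_j,\ \|g_j\|_\infty\le\lambda2^{-j/r}\Big\}.$$

This is a convex class of densities with values in $[1/2,3/2]$. It belongs to $\mathcal C_r$ by Lemma 6. The use of Kashin subspaces to exclude unconditional structure goes back to Figiel and Johnson (1980).

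**Theorem 4:** Let $r>0$. Every $\mathcal F\in\mathcal C_r$ has $A_n^+(\mathcal F)\gtrsim n^{-(2+r)/(2+2r)}$, and $A_n^+(\mathcal K_r)\asymp n^{-(2+r)/(2+2r)}$.

**Proof:** For the lower bound, apply Lemma 7 to the subclass $\mathcal F_0$ from the proof of Corollary 1. With the resulting $a$ and $v_1,\dots,v_m$, where $m\asymp\epsilon^{-r}$, put

$$f_\tau=a+\frac1m\sum_{i=1}^m\frac{1+\tau_i}2\,v_i.$$

By convexity this is an additive hypercube in $\mathcal F_0$. Its edge lengths are at most $\epsilon/m$, and it has weights $c\epsilon/m$. Choose $\epsilon^{1+r}$ to be a small constant times $n^{-1/2}$. Then neighboring vertices have $TV\le1/2$, and the value is at least of order $m/n\asymp n^{-(2+r)/(2+2r)}$.

For the upper bound, let $f_\tau=f_0+\sum_i\tau_i\psi_i$ be a hypercube in $\mathcal K_r$, and let $\Pi_j$ be the orthogonal projection on $E_j$. Each $\psi_i$ is half the difference of two members of the class, so $\psi_i=\sum_j\Pi_j\psi_i$. For every $\tau$ we have $\sum_i\tau_i\psi_i=(f_\tau-f_{-\tau})/2$. Maximizing over $\tau$ at each point gives

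$$\sum_i|\Pi_j\psi_i(x)|\le\lambda2^{-j/r}.$$

Integrating and using Kashin's inequality, we obtain $\sum_i\|\Pi_j\psi_i\|_2\le C2^{-j/r}$. Hence, with $\Pi=\Pi_1+\cdots+\Pi_J$ and $N=2^J$,

$$\sum_i\|\psi_i-\Pi\psi_i\|_2\le CN^{-1/r}.\tag{10}$$

Fix $\Delta$ and let $I=\{i:2\|\psi_i\|_2\le\Delta\}$, so that $\Lambda(\Delta)=\sum_{i\in I}\delta_i^2$. Freeze the signs outside $I$, and let $\bar f$ be the center of the resulting subcube. Observe $Y=\Pi(f_\tau-\bar f)+\Delta G$, with $G$ standard normal in the range of $\Pi$. Neighboring vertices of the subcube then have $TV\le1/2$. By (10), the estimator $\bar f+Y$ has average risk at most

$$N\Delta^2+\sum_{i\in I}\|\psi_i-\Pi\psi_i\|_2^2\le N\Delta^2+C\Delta N^{-1/r}.$$

Inequality (1), applied to the subcube, bounds $\Lambda(\Delta)$ by 16 times this quantity. By Lemma 4, the value of the hypercube is $O(N/n+N^{-1/r}n^{-1/2})$. Take $N\asymp n^{r/(2+2r)}$. ∎

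Proposition 1 is now proved. For $r<2$, the class $\mathcal K_r$ contains hypercubes attaining the minimax rate, although all its additive hypercubes miss that rate by a power of $n$.

## 6 Relationship between hypercubes and local packing sets

Every rich class has large local packing sets, but by Section 4 it need not have correspondingly large hypercubes. The next theorem identifies the missing property: the packing must remain separated in a subspace whose dimension is comparable to its log-cardinality. No entropy condition is assumed.

**Theorem 5:** Let $K$ be convex, and let $m(\epsilon)\to\infty$ as $\epsilon\to0$. The following statements, each asserted for all small $\epsilon$ with constants independent of $\epsilon$, are equivalent.

1. $K$ contains a hypercube of dimension $\asymp m(\epsilon)$ whose weights and edge lengths are all $\asymp\epsilon/\sqrt{m(\epsilon)}$.
2. $K$ has a finite subset $S$, of diameter $\lesssim\epsilon$ and with $\log|S|\gtrsim m(\epsilon)$, whose points remain at mutual distances $\gtrsim\epsilon$ after orthogonal projection on some subspace of dimension $\lesssim m(\epsilon)$.
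3. For each fixed $\eta$, $K$ contains an $\eta$-ball of dimension $\asymp m(\epsilon)$ and radius $\asymp\epsilon$.

**Proof:** That 3 implies 1 follows by inscribing a cube in the ball, as in Theorem 2.

Assume 2, and write $m=m(\epsilon)$. For $x$ in the subspace, let $h(x)$ maximize $\langle x,u\rangle$ over $u\in S$. Then $h$ is $C\epsilon$-admissible, and Sudakov's inequality gives

$$\sum_is_i(A_h)\ge E\langle G,h(G)\rangle\ge c\epsilon\sqrt m.$$

By Lemma 1, the first $k$ singular values sum to at most $C\epsilon\sqrt k$. This is at most half the right side when $k$ is a small fixed multiple of $m$. Since $A_h$ has rank $O(m)$, it follows that $s_k(A_h)\gtrsim\epsilon/\sqrt k$. Lemma 3 gives statement 3.

Assume 1. Rescale so that the hypercube, of dimension $m$ say, has weights at least 1 and edge lengths at most a constant $L$. We find a subcube on which it is nearly affine, using the standard device of random restriction. The Walsh expansion $\theta_\tau=\sum_{T\subset\{1,\dots,m\}}a_T\prod_{i\in T}\tau_i$ satisfies

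$$\sum_T|T|\,\|a_T\|^2=\tfrac14\sum_i\mathrm{av}_\tau\|\theta_\tau-\theta_{\tau^i}\|^2\le L^2m/4.\tag{11}$$

Choose a set $I$ of $\ell=\lfloor pm\rfloor$ coordinates uniformly at random, and freeze the other signs at random. On the resulting subcube, the part of degree at least two is

$$R=\sum_{|T\cap I|\ge2}a_T\prod_{i\in T}\tau_i,\qquad\text{and}\qquad E\|R\|^2\le\sum_T\|a_T\|^2\min(1,p^2|T|^2).$$

Let $J=\lceil256L^2\rceil$. The sum of $p^{-1}\min(1,p^2s^2)$ over $p=2^{-1},\dots,2^{-J}$ is at most $4s$. So by (11), for large $m$, one of these values of $p$ gives

$$E\|R\|^2\le pL^2m/J\le\ell/128.$$

Fix this $p$, so that $\ell\asymp m$, and fix a subcube on which the average of $\|R\|^2$ is at most $\ell/128$.

At least half of its vertices have $\|R\|\le\sqrt\ell/8$. By (11) applied to the subcube, at least three quarters lie within $L\sqrt\ell$ of its mean. Thus at least $2^{\ell-2}$ vertices have both properties. A Hamming ball of radius $\ell/4$ has at most $2^\ell e^{-\ell/8}$ points. So we can select at least $e^{\ell/8}/4$ of these vertices at mutual Hamming distances above $\ell/4$.

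The corresponding points of $K$ are at least $\sqrt\ell/2$ apart and form a set of diameter at most $2L\sqrt\ell$. Project them on the span of the $\ell$ coefficients of degree one of the subcube. This changes each difference by at most $\sqrt\ell/4$, so the projected points are at least $\sqrt\ell/4$ apart. Undoing the scaling gives statement 2. ∎

## 7 Appendix: Proofs of auxiliary lemmas

**Lemma 5:** For $r\ge2$, the $L_2$ entropy of $\mathcal W_r$ is of order $\epsilon^{-r}$.

**Proof:** The densities $1+\phi_j/(2\ell_N)$, $j\le N$, are at mutual distances $1/(\sqrt2\,\ell_N)$, and $\log N=\ell_N^r-1$. This gives the lower bound.

For the upper bound, discard the coordinates with $\ell_j\ge1/\epsilon$. This moves each member by at most $\epsilon/2$, so a $2\epsilon$-packing set remains an $\epsilon$-packing set. For independent standard normal variables $g_j$, we have $E\sup_j|g_j|/\sqrt{\log ej}<\infty$. Hence the truncated class has Gaussian width at most

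$$C\max\{\ell_j^{r/2-1}:\ell_j<1/\epsilon\}\le C\epsilon^{1-r/2}.$$

Sudakov's inequality gives $M(2\epsilon)\lesssim\epsilon^{-r}$. ∎

**Lemma 6:** For $r>0$, the $L_2$ entropy of $\mathcal K_r$ is of order $\epsilon^{-r}$.

**Proof:** Every member is within $Ck^{-1/r}$ of the span of the first $k$ Haar functions. A bounded class with such approximation errors has entropy $O(\epsilon^{-r})$, by Lorentz (1966); see also Yang and Barron (1997, Section 5).

For the lower bound, let $d=2^{j-1}$. By Vaaler (1979), every $d$-dimensional central section of $[-1,1]^{2d}$ has volume at least $2^d$. A $d$-dimensional Euclidean ball of radius $\sqrt d/5$ has volume at most 1. So the section contains $2^d$ points at mutual distances greater than $\sqrt d/5$. Applying this to the coefficients of $E_j$ gives $M(\lambda2^{-j/r}/8)\ge2^{j-1}\log2$ for every $j$. ∎

**Lemma 7:** Let $K$ be convex with $M(\epsilon)\asymp\epsilon^{-r}$, $r>0$. For small $\epsilon$ there are $a\in K$, an integer $m\asymp\epsilon^{-r}$, and vectors $v_1,\dots,v_m\in K-a$ such that $\|v_i\|\le\epsilon$ and $\|\sum_ix_iv_i\|\ge c\epsilon|x|$ for all $x\in\mathbb R^m$.

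**Proof:** Condition 1 holds for a small $\alpha$. As in the proof of (7), for some $a\in K$ the set $(K-a)\cap B(0,\epsilon)$ contains at least $\exp(c\epsilon^{-r})$ points at mutual distances above $\alpha\epsilon$. If they were all within $\alpha\epsilon/4$ of a subspace of dimension at most $k$, their projections would be $\alpha\epsilon/2$ apart. There would then be at most $(1+4/\alpha)^k$ of them. This is impossible for a suitable even $k\asymp\epsilon^{-r}$. So we can choose $k$ of the points in succession, each farther than $\alpha\epsilon/4$ from the span of its predecessors.

Let $T$ be the matrix with these points, divided by $\epsilon$, as columns. Then $\prod_is_i(T)\ge(\alpha/4)^k$ and $\sum_is_i(T)^2\le k$. By the arithmetic-geometric mean inequality, the first $k/2$ singular values have product at most $2^{k/4}$. Hence

$$s_{k/2}(T)\ge\beta:=\alpha^2/(16\sqrt2).$$

Choose a contraction $D$ such that $T'=DT$ has $k/2$ singular values equal to $\beta$ and the rest zero.

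We now apply the restricted invertibility theorem of Bourgain and Tzafriri (1987), in the form of Spielman and Srivastava (2012). It states that a nonzero matrix $T'$ with $k$ columns has $\lfloor\|T'\|_{HS}^2/(4\|T'\|_{op}^2)\rfloor$ columns forming a matrix with least singular value at least $\|T'\|_{HS}/(2\sqrt k)$. Here this gives $m=\lfloor k/8\rfloor$ columns with least singular value at least $\beta/\sqrt8$. Since $D$ is a contraction, the corresponding columns of $T$ satisfy the same bound. ∎

## References

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**.

Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* **71**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

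Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* **57**.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**.

Figiel, T. and Johnson, W. B. (1980). Large subspaces of $\ell_\infty^n$ and estimates of the Gordon-Lewis constant. *Israel J. Math.* **37**.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* **41**.

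Klartag, B. (2018). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.* **28**.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**.

Lorentz, G. G. (1966). Metric entropy and approximation. *Bull. Amer. Math. Soc.* **72**.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* **152**.

Milman, V. D. and Pisier, G. (1987). Gaussian processes and mixed volumes. *Ann. Probab.* **15**.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* **69**.

Pathak, R. and Zhivotovskiy, N. (2026). Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

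Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

Siegel, J. W. (2024). Sharp lower bounds on the manifold widths of Sobolev and Besov spaces. arXiv:2402.04407.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* **24**.

Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* **190**.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.* **83**.

Yang, Y. and Barron, A. (1997). Information-theoretic determination of minimax rates of convergence. Manuscript of March 5, 1997, whose numbering we follow. Published in *Ann. Statist.* **27** (1999).

Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*. Springer.
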